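\documentclass[runningheads]{llncs}
\usepackage{amsmath,amssymb,stmaryrd}

\newcommand{\RR}{\mathbb{R}}
\newcommand{\NN}{\mathbb{N}}
\newcommand{\real}{\mathbf{real}}
\newcommand{\num}{\mathbf{num}}
\newcommand{\bool}{\mathbf{bool}}
\newcommand{\lst}{\mathbf{list}\,}
\newcommand{\der}{\mathbf{der}}
\newcommand{\diff}{\mathbf{diff}\,}
\newcommand{\sign}{\mathbf{sign}}
\newcommand{\true}{\mathbf{true}}
\newcommand{\false}{\mathbf{false}}
\newcommand{\leaf}{\mathsf{leaf}}
\newcommand{\node}{\mathsf{node}}
\newcommand{\lev}{\mathsf{lev}\,}
\newcommand{\std}{\mathsf{std}}
\newcommand{\cast}{\mathsf{cast}}
\newcommand{\prt}{\mathsf{part}}
\newcommand{\map}{\mathsf{map}}
\newcommand{\op}{\mathrm{op}}
\newcommand{\Op}{\mathrm{Op}}
\newcommand{\supp}{\operatorname{supp}}
\newcommand{\sem}[1]{\llbracket #1\rrbracket}
\newcommand{\Lp}{\mathsf{L}}
\newcommand{\Ld}{\mathsf{L}^{\partial}}
\newcommand{\D}{\mathcal{D}}
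\newcommand{\E}{\mathcal{E}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\dd}{\mathfrak{d}}
\newcommand{\mm}{\mathfrak{m}}
\newcommand{\evG}{\Downarrow_{G}}
\newcommand{\rel}{\lhd}
\numberwithin{equation}{section}

\begin{document}
\title{First-Class Derivatives by a Pure Macro and\\ Automatic Differentiation Correctness}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{First-Class Derivatives and AD Correctness}
\institute{}
\maketitle

\begin{abstract}
We extend the correctness theorem for dual numbers automatic differentiation (AD) on a call-by-value language with recursive types to programs that use a first-class derivative operator between data types, nested to any depth. The transformation is still a structure-preserving macro into a pure language, with no state, fresh names or annotations. We assume exact reals, finitely many primitives whose derivatives are given by programs, and a sign test that is undefined at zero. The macro calls the differentiated function twice, the first time only to choose an infinitesimal. This is optimal: every sound macro into the pure call-by-value language needs two calls to tell a nonzero derivative from zero, and hence $2^n$ steps on some programs of size $O(n)$.
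\end{abstract}

\section{Introduction}

Dual numbers automatic differentiation (AD) pairs every real number with a tangent, replaces every primitive by its chain rule, and leaves the rest of a program alone. Such a transformation is a \emph{structure-preserving macro}. It can be shipped as a library that overloads arithmetic.

Lucatelli Nunes and V\'ak\'ar \cite{LV22,LV24} proved this method correct for a pure call-by-value language $\Lp$ with higher-order functions, recursive types and partial primitives. Their main theorem concerns a program $x:\tau\vdash t:\sigma$, where $\tau$ and $\sigma$ are data types, that is, types without arrows. If their macro $\D$ is sound for primitives, then $\sem t$ is differentiable and
\begin{equation}\label{eq:LV}
\sem{\D(t)}_k=\dd^k\sem t\qquad\text{for every }k\in\NN\cup\{\infty\}.
\end{equation}
Here $\dd^k$ is the derivative with tangents in $\RR^k$; forward mode is $k=1$ and reverse mode is $k=\infty$. In this theorem, as in its almost-everywhere variants \cite{MP21,HLMS23,LV24}, differentiation acts on a program from outside. The program cannot itself take a derivative.

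Removing this restriction is not just a matter of adding a case to the macro. Nested derivatives must keep their infinitesimals apart, and the usual libraries do so by generating fresh tags, which is a side effect. Siskind and Pearlmutter hypothesised that ``one cannot correctly formulate this operator as a function definition in current pure dialects of Haskell'' \cite{SP08}. In the setting of \cite{LV22}, the corresponding question is whether any structure-preserving macro into $\Lp$ can interpret such an operator.

Our first contribution is a positive answer (Theorem~\ref{thm:main}). Let $\Ld$ extend $\Lp$ by a derivative operator for every pair of data types, specified by the limit definition of the derivative. We give a structure-preserving macro $\E:\Ld\to\Lp$ and prove that every $\Ld$-program between data types is smooth, and that $\E$ computes both the program and its derivative, with exactly the right domain of definition. We assume soundness for primitives, as in \cite{LV22}, and a finite set of operations that includes $+$ and $*$. Every program of \cite{LV22} fits into such a signature (Remark~\ref{rem:finite}). The call-by-value analogue of the hypothesis of \cite{SP08} is therefore false.

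Our second contribution is a matching lower bound (Theorem~\ref{thm:two}). The macro $\E$ calls a differentiated function twice. Every sound macro into $\Lp$ must do so to tell a nonzero derivative from zero, whatever type it uses for numbers. So some programs of size $O(n)$ take $2^n$ steps under every such macro, although they take linear time with fresh tags.

Finally, we obtain an adequate model of $\Ld$ in plain $\omega$-cpos (Corollary~\ref{cor:model}), although the standard model of $\Lp$ contains no derivative operator (Proposition~\ref{prop:nomodel}).

\section{Why differentiate programs that take derivatives?}\label{sec:why}

A loss function may run an inner gradient descent, and a simulation may obtain its forces by differentiating a potential. Differentiating such a program nests one derivative inside another. Write $\diff f\,x$ for the derivative of $f$ at $x$. With recursion, the depth of nesting can depend on the input, as in
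\[
\mathit{nth}\;0\;f=f,\qquad \mathit{nth}\;(n+1)\;f=\lambda x.\,\diff(\mathit{nth}\;n\;f)\,x .
\]
No fixed number of applications of $\D$ provides enough infinitesimals for this program.

The standard difficulty is \emph{perturbation confusion} \cite{SP05,SP08}. The value of
\begin{equation}\label{eq:confusion}
\diff\big(\lambda x.\;x*\diff(\lambda y.\;x+y)\,1\big)\,1
\end{equation}
is $1$. If both derivatives use the same infinitesimal $\varepsilon$, then $x=y=1+\varepsilon$ and the answer is $2$. The inner derivative has to avoid the infinitesimal stored in its closure, but a pure program cannot look inside a closure.

It can, however, run the closure. Let every number carry a \emph{level} that bounds the indices of the infinitesimals on which it depends. To differentiate $f$ at $a$, first compute $f\,a$. Take $n$ above the levels of $a$ and $f\,a$, compute $f(a+\varepsilon_n)$, and return the coefficient of $\varepsilon_n$. In \eqref{eq:confusion}, with $x=1+\varepsilon_1$, the first inner call returns $2+\varepsilon_1$, so the second uses $\varepsilon_2$. We borrow the idea of such a trial call from speculative naming in higher-order abstract syntax \cite{AC13}.

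The chosen infinitesimal need not be fresh. If $f$ uses an outer variable only to decide a branch, the trial call does not reveal that variable. Two active derivatives may then share an infinitesimal, and the confused numbers may flow into further derivatives and further branches. We must show that this never changes the result. Our proof allows arbitrary collisions and establishes only the separation needed when a coefficient is extracted.

\section{Algebras of nested perturbations}\label{sec:algebra}

Put $A_0=\RR$. For $n\ge1$, obtain the commutative algebra $A_n$ from $A_{n-1}$ by adjoining $\varepsilon_{n,1},\varepsilon_{n,2},\dots$ subject to $\varepsilon_{n,i}\varepsilon_{n,j}=0$ for all $i,j$. Thus
\begin{equation}\label{eq:direct}
A_n=A_{n-1}\oplus\bigoplus_{j\ge1}\varepsilon_{n,j}A_{n-1}.
\end{equation}
Let $A=\bigcup_nA_n$. The \emph{standard part} $a^\circ\in\RR$ of $a\in A$ is obtained by setting every $\varepsilon_{n,j}$ to zero. Its kernel $\mm$ satisfies $(\mm\cap A_n)^{n+1}=0$.

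For $a\in A^m$ and a real function $\varphi$ that is smooth near $a^\circ$, we define
\[
\varphi(a)=\sum_{\alpha\in\NN^m}\frac{\partial^\alpha\varphi(a^\circ)}{\alpha!}\,(a-a^\circ)^\alpha .
\]
The sum is finite, has standard part $\varphi(a^\circ)$, and lies in $A_n$ if $a\in A_n^m$. This is Weil's prolongation of $\varphi$, and the next facts are classical \cite[Ch.~VIII]{KMS93}.

\begin{lemma}\label{lem:weil}
\begin{enumerate}
\item[(W1)] Polynomials are evaluated as in the ring $A$, and $(\varphi\circ\psi)(a)=\varphi(\psi(a))$.
\item[(W2)] If $a,b^1,\dots,b^k\in A_{n-1}^m$, then
\[
\varphi\Big(a+\sum_j\varepsilon_{n,j}b^j\Big)=\varphi(a)+\sum_j\varepsilon_{n,j}\sum_i(\partial_i\varphi)(a)\,b^j_i .
\]
\end{enumerate}
\end{lemma}
\begin{proof}
A polynomial equals its Taylor series, and the Taylor series of a composite is the composite of the Taylor series. This gives (W1). For (W2), we may replace $\varphi$ by its Taylor polynomial of order $n$ at $a^\circ$. The identity holds for polynomials, because any two coordinates of $\sum_j\varepsilon_{n,j}b^j$ have product zero. \qed
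\end{proof}

\section{Syntax and AD macro for a language with derivatives}\label{sec:syntax}

\subsection{The pure language}

The language $\Lp$ is the source language of \cite{LV22}, a call-by-value FPC \cite{FP94} with real numbers. Its types are
\[
\tau,\sigma::=\real\mid\mathbf 0\mid\mathbf 1\mid\tau\sqcup\sigma\mid\tau\times\sigma\mid\tau\to\sigma\mid\alpha\mid\mu\alpha.\tau .
\]
It has variables, $\mathbf{let}$, and the usual introduction and elimination forms for these types. It also has a numeral $c$ for every $c\in\RR$, operations $\op(t_1,\dots,t_m):\real$ for $\op\in\Op$, and a test $\sign\,t:\bool$, where $\bool=\mathbf 1\sqcup\mathbf 1$. We assume that $\Op$ is finite, consists of operations of positive arity, and contains $+$ and $*$. For each $\op$ of arity $m$, we fix $\Lp$-programs $\partial_i\op(x_1,\dots,x_m):\real$, meant to compute its partial derivatives. We put
\[
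\op'(x,y)=\partial_1\op(x)*y_1+\dots+\partial_m\op(x)*y_m .
\]
Natural numbers, lists and mutual recursion are definable, and we use them freely.

A \emph{data type} is a closed type without arrows. A closed value of a data type $\tau$ is uniquely of the form $s[x_1,\dots,x_p]$, where the $x_i$ are numerals and the \emph{shape} $s$ is a value with $p$ holes. So these values form a countable coproduct of spaces $\RR^p$. Write $\tau\langle\theta\rangle$ for $\tau$ with $\real$ replaced by $\theta$. Its closed values are the shapes of $\tau$ filled with closed values of type $\theta$. Structural recursion defines $\map_\tau$, which applies a function at every hole, and likewise folds over the holes.

\subsection{The derivative operator}

We represent tangent vectors by lists and put $D\tau=\tau\langle\real\times\lst\real\rangle$. The language $\Ld$ extends $\Lp$, for all data types $\tau$ and $\sigma$, by the rule
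\[
\frac{\Gamma\vdash f:\tau\to\sigma\qquad\Gamma\vdash t:D\tau}{\Gamma\vdash\der_{\tau,\sigma}(f,t):D\sigma}\,.
\]
The term $f$ is arbitrary. It may contain $\der$, and it may have free variables of any type.

A closed value of $D\tau$ has a number $x_i$ and a list in its $i$-th hole. Its \emph{width} $k$ is the greatest length of these lists, or $0$ if there are none. Padding the lists with zeros gives the rows of a $p\times k$ matrix $W$, and we write the value as $s[x\,|\,W]$. When we build a value from a matrix, all its lists have length $k$. The scalar derivative $\diff f\,x$ abbreviates the head of the list in $\der(f,\langle x,[1]\rangle)$.

\begin{definition}[Macro]\label{def:macro}
A \emph{macro} $\M:\Ld\to\Lp$ consists of a closed type $\M(\real)$ and closed values $\M(c)$, $\M(\op)$, $\M(\sign)$ and $\M(\der_{\tau,\sigma})$ of the corresponding types. It acts on types and terms by substituting these for the primitives. For example, $\M(\der(f,t))=\M(\der)\langle\M(f),\M(t)\rangle$.
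\end{definition}

A macro commutes with every other type and term former, and with substitution. It sends values to values and respects the $\beta\eta$-laws. It is thus structure preserving in the same sense as $\D$.

\subsection{The two-call code transformation}

We iterate the type of dual numbers:
\[
\E(\real)=\num=\mu\alpha.\;\real\sqcup(\alpha\times\lst\alpha),
\]
with constructors $\leaf$ and $\node$. A \emph{tower of level $0$} is a value $\leaf\,c$. A \emph{tower of level $n\ge1$} is a value $\node(a_0,[a_1,\dots,a_k])$ in which every $a_j$ is a tower of level $n-1$. A tower of level $n$ denotes an element of $A_n$:
\[
|\leaf\,c|=c,\qquad|\node(a_0,[a_1,\dots,a_k])|=|a_0|+\sum_{j=1}^k\varepsilon_{n,j}|a_j| .
\]
The following functions on towers are definable in $\Lp$ and terminate.
\begin{itemize}
\item $\lev a$ is the level of $a$, and $\std\,a=|a|^\circ$. Both follow first components down to a leaf.
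\item $\cast_n\,a$ brings $a$ to level $n$, either by repeatedly wrapping it in $\node(-,[\,])$ or by repeatedly taking the first component.
\item For $n\ge1$, let $\cast_n\,a=\node(a_0,[a_1,\dots,a_k])$. Then $\prt_{n,j}\,a$ is $a_j$ for $0\le j\le k$, and is $\cast_{n-1}(\leaf\,0)$ for $j>k$.
\end{itemize}
If $|a|\in A_n$, then \eqref{eq:direct} shows that $|\cast_n\,a|=|a|$, whatever the level of $a$. In that case the towers $\prt_{n,j}\,a$, which have level $n-1$, denote the components of $|a|$ in \eqref{eq:direct}.

We put $\E(c)=\leaf\,c$ and $\E(\sign)=\lambda a.\,\sign(\std\,a)$. The operations are defined by one mutual recursion over the finite set $\Op$:
\[
\begin{array}{l}
\E(\op)\langle a_1,\dots,a_m\rangle=\mathbf{let}\ n=\max_i\lev a_i\ \mathbf{in}\\
\quad\mathbf{if}\ n=0\ \mathbf{then}\ \leaf(\op(\std\,a_1,\dots,\std\,a_m))\\
\quad\mathbf{else}\ \node\Big(\E(\op)\,a^0,\ \big[\cast_{n-1}\big(\E(\op')(a^0,a^j)\big)\big]_{j=1,\dots,k}\Big).
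\end{array}
\]
Here $a^j=\langle\prt_{n,j}\,a_1,\dots,\prt_{n,j}\,a_m\rangle$, and $k$ is the greatest length of the outermost lists of the $\cast_n\,a_i$. The term $\E(\op')$ is the translation of the program $\op'$, so it refers back to the values being defined. With the usual encoding of recursion by self-application, each $\E(\op)$ is a closed value whose application reduces to the displayed body.

Finally, with $k$ the width of $w$ and $\max\emptyset=0$, we define
\[
\begin{array}{l}
\E(\der_{\tau,\sigma})\langle f,w\rangle=\\
\quad\mathbf{let}\ y=f\,(\map_\tau\ \mathsf{fst}\ w)\ \mathbf{in}\\
\quad\mathbf{let}\ n=1+\max\{\lev a: a\text{ is one of the numbers in }w\text{ or }y\}\ \mathbf{in}\\
\quad\mathbf{let}\ z=f\,\big(\map_\tau\ (\lambda\langle a,l\rangle.\,\node(\cast_{n-1}\,a,\ \map\ \cast_{n-1}\ l))\ w\big)\ \mathbf{in}\\
\quad\map_\sigma\ \big(\lambda e.\,\langle\prt_{n,0}\,e,\ [\prt_{n,1}\,e,\dots,\prt_{n,k}\,e]\rangle\big)\ z .
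\end{array}
\]

\section{Semantics of first-class derivatives}\label{sec:semantics}

Every operation denotes a partial function $\sem\op:\RR^m\rightharpoonup\RR$, with $+$ and $*$ having their usual meaning. Evaluation is call-by-value and from left to right. A closed, well-typed term that is not a value is uniquely $K[R]$, for an evaluation context $K$ and a redex $R$. The \emph{basic steps} $K[R]\mapsto K[R']$ are of three kinds:
\begin{itemize}
\item the \emph{structural} $\beta$-steps, for $\mathbf{let}$, application and pattern matching;
\item $\op(c_1,\dots,c_m)\mapsto\sem\op(c_1,\dots,c_m)$, when the right side is defined;
\item $\sign\,c\mapsto\true$ for $c>0$, and $\sign\,c\mapsto\false$ for $c<0$.
\end{itemize}
A term \emph{terminates} if it reaches a value, so a stuck term does not terminate. Basic steps give the whole semantics of $\Lp$. By the standard adequacy theorem for FPC \cite{FP94}, with a discrete base type added, this agrees on data types and on termination with the $\omega$-cpo semantics used in \cite{LV22}. None of our theorems depends on that agreement; it is used only in Corollaries~\ref{cor:model} and~\ref{cor:D} and to read Proposition~\ref{prop:nomodel}.

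\emph{From now on we assume soundness for primitives: every $\sem\op$ is differentiable on an open domain, and on that domain the program $\partial_i\op$ computes its $i$-th partial derivative.}

\begin{lemma}\label{lem:smooth}
Every $\sem\op$ is smooth.
\end{lemma}
\begin{proof}
Suppose that all operations are $C^r$, as is the case for $r=0$. Consider a terminating run of the program $\partial_i\op$ at a point $x$. Every numeral in the run is the value at $x$ of a composite of constants, projections and operations, and this composite is $C^r$ near $x$. The run is finite, the operations have open domains, and the arguments of $\sign$ are nonzero. The run therefore takes the same steps at all nearby points. So $\partial_i\sem\op$ is $C^r$ near $x$, and all operations are $C^{r+1}$. \qed
\end{proof}

\begin{remark}\label{rem:finite}
The signatures of \cite{LV22} may be infinite, and Lemma~\ref{lem:smooth} holds for them too. Given one program, keep $+$, $*$ and the operations that occur in it. For each such $\op$, add an operation $\widehat\op(a,x)$. It equals $\partial^\alpha\sem\op(x)$ when $\alpha\in\NN^m$ and $|a_i-\alpha_i|<1/2$ for all $i$, and is otherwise undefined. Take $\partial_i\op=\widehat\op(e_i,x)$, where $e_i$ is the $i$-th basis vector. The partial derivatives of $\widehat\op$ are $0$ and $\widehat\op(a+e_i,x)$. This is a finite sound signature containing the program.
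\end{remark}

\subsection{Derivatives as limits}

The standard $\omega$-cpo model of $\Lp$ cannot be used to specify $\der$.

\begin{proposition}\label{prop:nomodel}
Let $\RR$ be discretely ordered. No $\omega$-continuous map $\Phi:[\RR\to\RR_\bot]\to\RR_\bot$ sends every $\Lp$-definable function that is defined at $0$ to its derivative at $0$.
\end{proposition}
\begin{proof}
The identity is the supremum of its restrictions $i_n$ to $\{0\}\cup\{x:|x|>1/n\}$. Hence $\Phi(i_n)=1$ for some $n$. The definable function that returns $0$ for $x^2<1/(4n^2)$ and $x$ for $x^2>1/(4n^2)$ extends $i_n$. So $\Phi$ sends it to $1$, whereas its derivative at $0$ is $0$. \qed
\end{proof}

We specify $\der$ directly by calculus instead, with no mention of infinitesimals or tags.

\begin{definition}[Reference semantics]\label{def:ref}
The relation $t\Downarrow v$ on closed $\Ld$-terms is the least one closed under the following rules.
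\begin{enumerate}
\item[(V)] $v\Downarrow v$ for every value $v$.
\item[(B)] If $t\mapsto t_1$ and $t_1\Downarrow v$, then $t\Downarrow v$.
\item[(D)] Let $U\subseteq\RR^p$ be an open neighbourhood of $x$, let $s'$ be a shape, and let $\varphi:U\to\RR^q$ be differentiable at $x$. If
\[
u\;s[y]\Downarrow s'[\varphi(y)]\ \text{ for all }y\in U\qquad\text{and}\qquad K\big[s'[\varphi(x)\,|\,\varphi'(x)W]\big]\Downarrow v,
\]
then $K[\der(u,s[x\,|\,W])]\Downarrow v$.
\end{enumerate}
\end{definition}

Derivations are well-founded trees, possibly with infinite branching. A term has at most one value, by induction on derivations: two instances of (D) for the same term have the same $s'$, and their functions $\varphi$ agree on the intersection of their neighbourhoods.

A program $x:\tau\vdash t:\sigma$ between data types thus denotes a partial function $\sem t$ between coproducts of Euclidean spaces. We call $\sem t$ \emph{smooth} if, near every point $s[x]$ of its domain, it is defined and has the form $s[y]\mapsto s'[\varphi(y)]$ with $\varphi$ smooth. Its \emph{derivative} is then
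\[
\dd\sem t\big(s[x\,|\,W]\big)=s'[\varphi(x)\,|\,\varphi'(x)W],
\]
defined exactly when $\sem t$ is defined at $s[x]$. On lists of length $k$, this is the $\dd^k\sem t$ of \eqref{eq:LV}. Reading lists as finitely supported sequences gives $\dd^\infty\sem t$.

\section{Evaluation on germs}\label{sec:germs}

Rule (D) evaluates a function at uncountably many points. We now replace these runs by a single finite run on germs.

Fix an infinite set $X$ of \emph{names}. A \emph{germ numeral} is a pair $(S,g)$ of a finite set $S\subseteq X$, its \emph{support}, and a germ at $0$ of a smooth function $g:\RR^S\to\RR$. The germ need not really depend on every name in $S$. We identify $c\in\RR$ with $(\emptyset,c)$. A \emph{germ term} is a closed, well-typed $\Ld$-term whose numerals are germ numerals, and $\supp t$ is the union of their supports.

Evaluating every numeral at a point $z$ near $0$ gives an ordinary term $t(z)$. Since $t$ has finitely many numerals, statements about all $z$ near $0$ do not depend on the representatives chosen.

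Structural steps are as before. An operation sends $(S_1,g_1),\dots,(S_m,g_m)$ to $\big(\bigcup_iS_i,\ \sem\op\circ(g_1,\dots,g_m)\big)$, provided that $(g_1(0),\dots,g_m(0))$ is in its domain. The test $\sign$ inspects $g(0)$. We define $t\evG v$ by (V), (B) and the following rule.

\begin{enumerate}
\item[(G)] Let $t=K[\der(u,w)]$ with $w=s[x\,|\,W]$. Choose distinct names $\xi_1,\dots,\xi_p$ outside $\supp t$. For $x_i=(S_i,g_i)$, let $x_i+\xi_i$ be $(S_i\cup\{\xi_i\},g_i+\xi_i)$. Suppose that
\begin{equation}\label{eq:premise}
u\;s[x+\xi]\evG s'[h_1,\dots,h_q],
\end{equation}
where $h_l$ has support $T_l$. Put $w^*=s'[y\,|\,Z]$, where
\[
y_l=h_l\big|_{\xi=0},\qquad Z_{lj}=\sum_i\frac{\partial h_l}{\partial\xi_i}\Big|_{\xi=0}W_{ij}.
\]
The support of $y_l$ is $T_l\setminus\xi$, and that of $Z_{lj}$ is $(T_l\setminus\xi)\cup\bigcup_i\supp W_{ij}$. If $K[w^*]\evG v$, then $t\evG v$.
\end{enumerate}

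Evaluation preserves types. We shall not need it to be deterministic.

\begin{lemma}[Soundness of germs]\label{lem:sound}
If $t\evG v$, then $\supp v\subseteq\supp t$, and $t(z)\Downarrow v(z)$ for all $z$ near $0$.
\end{lemma}
\begin{proof}
We use induction on the derivation. No rule adds names to the support of its result, since (G) removes the names that it introduces. Rule (V) is trivial.

If $t\mapsto t_1$, then $t(z)\mapsto t_1(z)$ for $z$ near $0$. For structural steps this is immediate. For the other steps it follows from continuity, because the domains of the operations and of $\sign$ are open. This settles (B).

For (G), the induction hypothesis for \eqref{eq:premise} gives open neighbourhoods $N$ of $0\in\RR^{\supp t}$ and $B$ of $0\in\RR^p$ such that $h$ is smooth on $N\times B$ and
\[
u(z)\;s[x(z)+\eta]\Downarrow s'[h(z,\eta)]\qquad\text{for all }(z,\eta)\in N\times B .
\]
Here we used that the $\xi_i$ do not occur in $u$ or $x$. For fixed $z\in N$, this is the first premise of (D), with $U=x(z)+B$ and $\varphi(x(z)+\eta)=h(z,\eta)$. The value that (D) then puts into $K(z)$ is $w^*(z)$. The induction hypothesis for $K[w^*]$ supplies the second premise when $z$ is near $0$. \qed
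\end{proof}

\begin{lemma}[Completeness of germs]\label{lem:complete}
If $t$ is a germ term and $t(0)\Downarrow v_0$, then $t\evG v$ for some $v$.
\end{lemma}
\begin{proof}
We use induction on the derivation of $t(0)\Downarrow v_0$, for all $t$ at once. The terms $t$ and $t(0)$ decompose in the same way. If $t(0)$ is a value, so is $t$. If $t(0)$ takes a basic step, then $t\mapsto t_1$ with $t_1(0)$ the result of that step, and the induction hypothesis applies.

Let $t=K[\der(u,w)]$. Among the premises of (D) is an evaluation of $u(0)\,s[x(0)]$, which is the term $(u\,s[x+\xi])(0)$. The induction hypothesis gives \eqref{eq:premise}, and so $\der(u,w)\evG w^*$. By Lemma~\ref{lem:sound} and uniqueness of reference values, $w^*(0)$ is the value that (D) puts into $K(0)$. The last premise of (D) therefore evaluates $K[w^*](0)$. The induction hypothesis applies to $K[w^*]$, and (G) concludes. \qed
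\end{proof}

\section{Relating germs to towers}\label{sec:relation}

An \emph{environment} is any function $\rho:X\to\mm$. Different names may receive the same infinitesimal. For a germ numeral $(S,g)$, let $g(\rho)\in A$ be the prolongation of $g$ evaluated at $(\rho(\zeta))_{\zeta\in S}$.

\begin{definition}\label{def:rep}
A tower $a$ \emph{represents} $(S,g)$ under $\rho$ if
\[
\text{\rm(R1)}\quad|a|=g(\rho),\qquad\qquad\text{\rm(R2)}\quad\rho(\zeta)\in A_{\lev a}\ \text{ for all }\zeta\in S .
\]
We write $t\rel_\rho t'$ if $t'$ is obtained from the germ term $t$ by applying $\E$, except that each occurrence of a numeral is replaced by some tower that represents it. We call these towers the \emph{representatives} in $t'$.
\end{definition}

The relation depends only on the restriction of $\rho$ to $\supp t$. It is preserved by substituting related values. It relates values to values and evaluation contexts to evaluation contexts. For an ordinary closed term, $t\rel_\rho\E(t)$ holds for every $\rho$.

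\subsection{Primitive operations}

Since the programs $\partial_i\op$ may themselves branch and recurse, we verify the operations together with the basic steps, by induction on levels. Let $P(n)$ be the following statement.
\begin{quote}
Let $a_1,\dots,a_m$ be towers of maximum level $n$. If $(|a_1|^\circ,\dots,|a_m|^\circ)$ is in the domain of $\sem\op$, then $\E(\op)\langle a_1,\dots,a_m\rangle$ reduces to a tower of level $n$ denoting $\sem\op(|a_1|,\dots,|a_m|)$. Otherwise it does not terminate.
\end{quote}

\begin{lemma}\label{lem:basic}
Assume $P(0),\dots,P(n)$. Let $t\rel_\rho t'$, with representatives of level at most $n$, and let $t=K[R]$, where $R$ is not a $\der$-redex. If $t\mapsto t_1$, then $t'\mapsto^+t_1'$ with $t_1\rel_\rho t_1'$, and the representatives in $t_1'$ have level at most $n$. If $t$ has no step, then $t'$ does not terminate.
\end{lemma}
\begin{proof}
A structural step of $t$ is matched by the same step of $t'$. If $a$ represents $(S,g)$, then $\std\,a=g(0)$. So $\sign$ gives the same answer on both sides or is stuck on both, and an operation is defined on one side exactly when it is defined on the other. The result of an operation satisfies (R1) by (W1). It satisfies (R2) because its support is the union of the supports of the arguments, and its level is the maximum of their levels. \qed
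\end{proof}

\begin{lemma}\label{lem:prim}
$P(n)$ holds for every $n$.
\end{lemma}
\begin{proof}
The case $n=0$ is immediate. Let $n\ge1$, and assume the statement for all smaller levels. The towers in $a^0$ have level $n-1$ and the same standard parts as the $a_i$. If these lie outside the domain of $\sem\op$, the call $\E(\op)\,a^0$ does not terminate. Otherwise it returns a tower of level $n-1$ denoting $\sem\op(|a^0|)$.

Fix $j\ge1$, and let $b_1,\dots,b_{2m}$ be the towers in $(a^0,a^j)$. Choose distinct names $\zeta_l$ and an environment with $\rho(\zeta_l)=|b_l|-|b_l|^\circ$. Then $b_l$ represents $\gamma_l=(\{\zeta_l\},|b_l|^\circ+\zeta_l)$, so $\op'(\gamma)\rel_\rho\E(\op')(b)$.

By soundness for primitives, $\op'(\gamma)(0)$ terminates. By Lemmas~\ref{lem:complete} and~\ref{lem:sound}, $\op'(\gamma)$ evaluates to the germ of $\sem{\op'}\circ\gamma$. This evaluation consists of basic steps, since $\op'$ contains no $\der$. Lemma~\ref{lem:basic} at level $n-1$, together with (W1), now shows that $\E(\op')(b)$ reduces to a tower denoting
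\[
\sum_i(\partial_i\sem\op)(|a^0|)\,|a^j_i|\ \in A_{n-1}.
\]
Applying $\cast_{n-1}$ preserves this element. The resulting node is a tower of level $n$, and by (W2) it denotes $\sem\op(|a_1|,\dots,|a_m|)$. \qed
\end{proof}

\subsection{The fundamental lemma}

The next proof uses one germ derivation under two environments, one for each call made by $\E(\der)$.

\begin{lemma}\label{lem:forward}
If $t\evG v$, then for every $\rho$ and every $t'$ with $t\rel_\rho t'$, we have $t'\mapsto^*v'$ for some value $v'$ with $v\rel_\rho v'$.
\end{lemma}
\begin{proof}
We use induction on the derivation. Rule (V) is trivial, and (B) follows from Lemmas~\ref{lem:basic} and~\ref{lem:prim}. For (G), we keep the notation of that rule. We have $t'=K'[\E(\der)\langle u',w'\rangle]$. In $w'$, a tower $a_i$ represents $x_i$ and a tower $b_{ij}$ represents $W_{ij}$. Missing list entries count as $\leaf\,0$.

\emph{The first call.} Let $\rho_0$ agree with $\rho$, except that $\rho_0(\xi_i)=0$ for all $i$. Since the $\xi_i$ are not in $\supp t$, we have $u\rel_{\rho_0}u'$, and $a_i$ represents $x_i+\xi_i$ under $\rho_0$. The induction hypothesis for \eqref{eq:premise} gives
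\[
u'\,s[a]\mapsto^*s'[d_1,\dots,d_q],
\]
where $d_l$ represents $h_l$ under $\rho_0$. The macro now chooses $n$ above the levels of all $a_i$, $b_{ij}$ and $d_l$. By (R2),
\begin{equation}\label{eq:separate}
\rho(\zeta)\in A_{n-1}\qquad\text{for all }\zeta\in\supp w\cup\bigcup_l(T_l\setminus\xi).
\end{equation}
We claim nothing about the other names in $\supp u$.

\emph{The second call.} Let $\rho_1$ agree with $\rho$, except that
\[
\rho_1(\xi_i)=\sum_j\varepsilon_{n,j}|b_{ij}| .
\]
Again $u\rel_{\rho_1}u'$. The tower $\hat a_i=\node(\cast_{n-1}\,a_i,[\cast_{n-1}\,b_{ij}]_j)$ has level $n$ and denotes $|a_i|+\rho_1(\xi_i)$. It therefore represents $x_i+\xi_i$ under $\rho_1$. The induction hypothesis for the same derivation of \eqref{eq:premise} gives
\[
u'\,s[\hat a]\mapsto^*s'[e_1,\dots,e_q],\qquad|e_l|=h_l(\rho_1).
\]

\emph{Extraction.} By \eqref{eq:separate}, $\rho_0$ takes values in $A_{n-1}$ on $T_l$. We can thus apply (W2) at the point $\rho_0$, and then (W1):
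\[
|e_l|=h_l(\rho_0)+\sum_j\varepsilon_{n,j}\sum_i\frac{\partial h_l}{\partial\xi_i}(\rho_0)\,|b_{ij}|
=y_l(\rho)+\sum_j\varepsilon_{n,j}\,Z_{lj}(\rho).
\]
All the $y_l(\rho)$ and $Z_{lj}(\rho)$ lie in $A_{n-1}$, so this is the decomposition \eqref{eq:direct} of $|e_l|$. Hence $\prt_{n,0}\,e_l$ denotes $y_l(\rho)$, and $\prt_{n,j}\,e_l$ denotes $Z_{lj}(\rho)$. These towers have level $n-1$, so \eqref{eq:separate} gives (R2) for them.

We have shown that $\E(\der)\langle u',w'\rangle$ reduces to a value $w''$ with $w^*\rel_\rho w''$. The induction hypothesis for $K[w^*]\evG v$ completes the proof. \qed
\end{proof}

\begin{lemma}\label{lem:backward}
If $t\rel_\rho t'$ and $t'$ terminates, then $t\evG v$ for some $v$.
\end{lemma}
\begin{proof}
We use induction on the number $N$ of steps that $t'$ takes. If $t$ is a value, we are done. If its redex is not a $\der$-redex, Lemmas~\ref{lem:basic} and~\ref{lem:prim} give $t\mapsto t_1$ and $t'\mapsto^+t_1'$ with $t_1\rel_\rho t_1'$. Since $t_1'$ takes fewer steps, the induction hypothesis applies.

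Let $t=K[\der(u,w)]$. After at least one step, $t'$ has its first call $u'\,s[a]$ in evaluation position. This call therefore terminates in fewer than $N$ steps. As above, $u\,s[x+\xi]\rel_{\rho_0}u'\,s[a]$. The induction hypothesis gives \eqref{eq:premise}, and so $\der(u,w)\evG w^*$. By Lemma~\ref{lem:forward}, $t'\mapsto^+K'[w'']$ with $w^*\rel_\rho w''$. Apply the induction hypothesis to $K[w^*]$ and conclude by (G). \qed
\end{proof}

\subsection{AD correctness from the fundamental lemma}

For an $\Ld$-program $x:\tau\vdash t:\sigma$ between data types, we define the $\Lp$-program
\[
x:\tau\ \vdash\ t^\flat=\map_\sigma\ \std\ \big((\lambda x.\,\E(t))\,(\map_\tau\ \leaf\ x)\big):\sigma .
\]
It runs $\E(t)$, converting the input to towers and the output back to numbers. We also write $\partial t$ for the program $z:D\tau\vdash\der(\lambda x.\,t,z):D\sigma$.

\begin{theorem}[Correctness with first-class derivatives]\label{thm:main}
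Assume that $\Op$ is finite, contains $+$ and $*$, and is sound for primitives. Let $x:\tau\vdash t:\sigma$ be any $\Ld$-program, where $\tau$ and $\sigma$ are data types. Then:
\begin{enumerate}
\item $\sem t$ is smooth, and in particular its domain is open;
\item $\sem{t^\flat}=\sem t$;
\item $\sem{(\partial t)^\flat}=\dd\sem t$.
\end{enumerate}
These are equalities of partial functions. Moreover, a closed $\Ld$-term of any type has a reference value if and only if its image under $\E$ terminates.
\end{theorem}
\begin{proof}
Suppose that $\sem t$ is defined at $s[c]$. Substitute $s[c+\xi]$ for $x$ in $t$, with distinct names $\xi_i$. By Lemma~\ref{lem:complete}, this germ term evaluates to some $s'[h]$. By Lemma~\ref{lem:sound}, $\sem t(s[c+z])=s'[h(z)]$ for $z$ near $0$. This proves (1).

Next, regard a closed term $r$ as a germ term with empty support, so that $r\rel_\rho\E(r)$. If $r\Downarrow v$, then $r\evG v$ by Lemmas~\ref{lem:complete} and~\ref{lem:sound}. By Lemma~\ref{lem:forward}, $\E(r)\mapsto^*v'$ with $v\rel_\rho v'$. Conversely, if $\E(r)$ terminates, then $r$ has a reference value by Lemmas~\ref{lem:backward} and~\ref{lem:sound}. This proves the last assertion.

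For (2), let $r$ be $t$ with a closed value $v_0$ substituted for $x$. The term $\map_\tau\,\leaf\,v_0$ reduces to $\E(v_0)$, so $t^\flat$ goes on to evaluate $\E(r)$. If this returns $v'$, then (R1) shows that $\map_\sigma\,\std\,v'$ reduces to the reference value of $r$.

Finally, (1) and rule (D) give $\sem{\partial t}=\dd\sem t$. So (3) is (2) applied to $\partial t$. \qed
\end{proof}

\begin{corollary}\label{cor:model}
Under the same assumptions, composing $\E$ with the standard $\omega$-cpo semantics of $\Lp$ gives a compositional, computationally adequate model of $\Ld$. In particular, terms with the same denotation are contextually equivalent.
\end{corollary}
\begin{proof}
The macro is compositional, and it preserves and reflects termination. The standard semantics is adequate for $\Lp$. \qed
\end{proof}

This does not contradict Proposition~\ref{prop:nomodel}, since $\real$ is now interpreted by the discrete set of values of $\num$.

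\section{Forward and reverse mode: choosing the width}

Tangent lists of length one give forward mode. For $t:\real^p\to\real^q$, the seed $W=I_p$ instead attaches to each output its whole gradient, which is the reverse mode of \cite{LV22}. Both seeds are now available inside programs, and they can be nested in any order. Since $\partial t$ is again an $\Ld$-program, Theorem~\ref{thm:main} also gives derivatives of every order.

For programs of $\Lp$, parts (1) and (3) of the theorem are the conclusion of the theorem of \cite{LV22}, with lists as tangent vectors. In that case only towers of level at most one occur (Proposition~\ref{prop:cost}), and these are ordinary dual numbers. We can also extend \eqref{eq:LV} itself to the larger language.

\begin{corollary}\label{cor:D}
Under the assumptions of Theorem~\ref{thm:main}, every $\Ld$-program $t$ between data types satisfies $\sem{\D(t^\flat)}_k=\dd^k\sem t$ for all $k\in\NN\cup\{\infty\}$.
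\end{corollary}
\begin{proof}
Apply \eqref{eq:LV} to the $\Lp$-program $t^\flat$, and use $\sem{t^\flat}=\sem t$. \qed
\end{proof}

As in \cite{LV22}, these statements concern the values that reverse mode computes. Its efficient execution needs further run-time support \cite{SV23}, which we do not provide.

\section{Why two calls are needed}\label{sec:lower}

We first record what $\E$ does. The \emph{depth} of a step in a germ derivation is the number of premises \eqref{eq:premise} within which it occurs.

\begin{proposition}\label{prop:cost}
Let $t$ be an ordinary closed term with a derivation of $t\evG v$. The run of $\E(t)$ simulates each basic step of depth $j$ exactly $2^j$ times, on representatives of level at most $j$.
\end{proposition}
\begin{proof}
The proof of Lemma~\ref{lem:forward} simulates the first premise of (G) twice and the second once, which gives the count. For the levels, we show by the same induction that a bound $m$ on the levels of the representatives in $t'$ also holds for $v'$. Basic steps preserve it. In (G), the first call returns levels at most $m$, so $n\le m+1$. The second call thus starts with levels at most $m+1$, and the extracted towers have level $n-1\le m$. \qed
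\end{proof}

Call a macro $\M$ \emph{sound} if $t\Downarrow b$ implies $\M(t)\mapsto^*b$ for all closed $t:\bool$. By the proof of Theorem~\ref{thm:main}, $\E$ is sound. We put no other condition on $\M$. In particular, $\M(\real)$ may contain function types, so that a number may delay a computation or store the function being differentiated.

For $c\in\RR$ and $r\ne0$, consider the test
\[
T[h]=\sign\big(r*\diff h\,c+(-r^2/2)\big),
\]
with a free variable $h:\real\to\real$. It returns $\true$ if the derivative of $h$ at $c$ is $r$, and $\false$ if that derivative is $0$. Put $Q[h]=\M(T[h])$. For a closed value $f$, mark the copies of $\M(f)$ substituted for $h$ in $Q[\M(f)]$, and let marks be inherited when terms are copied. A \emph{call} is a $\beta$-step that applies a marked copy.

\begin{theorem}[Two calls]\label{thm:two}
Let $\M$ be a sound macro into $\Lp$. Let $f:\real\to\real$ be a closed value with $\diff f\,c\Downarrow r$ and $r\ne0$. Then the evaluation of $\M(T[f])$ calls $\M(f)$ at least twice.
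\end{theorem}
\begin{proof}
We evaluate terms with free variables of function type by treating these variables as values. The only way to inspect such a variable is to apply it, and then evaluation is \emph{blocked}. Steps are preserved by substituting closed values for the variables. Identifying two variables does not change whether a term is a value, is stuck, is blocked or takes a step, and it commutes with steps.

Put $g=\M(f)$. By soundness, $Q[g]\mapsto^*\true$. If this run makes no call, then $Q[h]\mapsto^*\true$. Substituting $\M(\lambda y.\,0)$ for $h$ then contradicts $T[\lambda y.\,0]\Downarrow\false$.

Suppose that the run makes exactly one call. There are then an evaluation context $K_h$ and values $a_h$ and $b_h$, all of which may contain $h$, such that
\[
Q[h]\mapsto^*K_h[h\,a_h],\qquad g\,a_h\mapsto^*b_h,\qquad K_h[b_h]\mapsto^*\true .
\]
The last two runs are never blocked, since that would be a second call. For another variable $h'$, identifying $h'$ with $h$ turns the run of $K_h[b_{h'}]$ into that of $K_h[b_h]$. Hence $K_h[b_{h'}]\mapsto^*\true$ as well. Substituting closed function values $u$ and $u'$ for $h$ and $h'$, we obtain
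\begin{align}
&g\,a_u\mapsto^*b_u,\label{eq:one}\\
&\text{if }u\,a_u\mapsto^*b_{u'},\text{ then }Q[u]\mapsto^*\true.\label{eq:replay}
\end{align}

Now consider the closed value
\[
F=\lambda x.\ \mathbf{if}\ T[\lambda y.\,f\,x]\ \mathbf{then}\ f\,x\ \mathbf{else}\ 0 .
\]
In the reference semantics, $f\,x$ terminates for $x$ near $c$. For such $x$, the function $\lambda y.\,f\,x$ is constant, so the test returns $\false$ and $F\,x\Downarrow0$. Hence $T[F]\Downarrow\false$.

Put $u=\M(F)$ and $u_1=\lambda y.\,g\,a_u$. By \eqref{eq:one}, $u_1\,a_{u_1}\mapsto g\,a_u\mapsto^*b_u$. So $Q[u_1]\mapsto^*\true$ by \eqref{eq:replay}. Therefore
\[
u\,a_u\ \mapsto\ \mathbf{if}\ Q[u_1]\ \mathbf{then}\ g\,a_u\ \mathbf{else}\ \M(0)\ \mapsto^*\ g\,a_u\ \mapsto^*\ b_u .
\]
Using \eqref{eq:replay} again gives $\M(T[F])=Q[u]\mapsto^*\true$. This contradicts soundness. \qed
\end{proof}

The proof remains valid if the target language has further base types and arbitrary deterministic first-order primitives on them.

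\begin{corollary}\label{cor:exp}
There are closed $\Ld$-programs $P_n$ of size $O(n)$, for $n\ge1$, with germ derivations of size $O(n)$ and depth $n$, such that $\M(P_n)$ takes at least $2^n$ steps for every sound macro $\M$ into $\Lp$.
\end{corollary}
\begin{proof}
Take $c=0$ and $r=1$, and define
\[
F_1=\lambda x.\,x,\qquad P_n=T[F_n],\qquad F_{n+1}=\lambda x.\ \mathbf{if}\ P_n\ \mathbf{then}\ x\ \mathbf{else}\ 0 .
\]
By induction, every $F_n$ computes the identity and $P_n\Downarrow\true$. The germ derivation for $P_{n+1}$ contains that for $P_n$ once, one level deeper, and a bounded number of other steps.

By Theorem~\ref{thm:two}, $\M(P_1)$ takes at least two steps, and $\M(P_{n+1})$ calls $\M(F_{n+1})$ at least twice. Each call is followed by a complete run of the closed term $\M(P_n)$. These runs are disjoint, because that term contains no marked copy of $\M(F_{n+1})$. So the number of steps at least doubles with $n$. \qed
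\end{proof}

The same argument shows that $\M(P_n)$ calls the innermost function at least $2^n$ times, and $\E$ calls it exactly $2^n$ times. A library with fresh tags \cite{SP08} calls each $F_i$ once, and each number in its run carries at most one tag. At unit cost for operations on tags, it runs $P_n$ in time $O(n)$.

\section{Final remarks}

The correctness theorem of \cite{LV22} extends to a language that is closed under differentiation, and the transformation remains a pure structure-preserving macro. The price is a second call for each derivative, and no sound macro into $\Lp$ can avoid it when testing a nonzero derivative.

The lower bound concerns macros. It does not apply to a whole-program translation that changes every function type so as to pass a counter. It is also proved only for call-by-value evaluation, and we make no claim about call-by-need.

The hypothesis of \cite{SP08} is stated for Haskell, which we have not formalised. Our library uses only algebraic data types and recursion. Call-by-name client code is covered once it is translated into $\Ld$ by the usual thunks.

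We have kept two idealisations of \cite{LV22}: real arithmetic is exact, and $\sign$ is undefined at zero. The second is what allows Lemma~\ref{lem:sound} to hold on a full neighbourhood.

\section{Related Work}

The closest correctness results are those of Lucatelli Nunes and V\'ak\'ar \cite{LV22,LV24}, whose language, hypothesis on primitives and notion of derivative we use. They simplify an earlier sheaf-theoretic argument \cite{V20}. Mazza and Pagani \cite{MP21} and Huot et al.\ \cite{HLMS23} treat total conditionals, with correctness almost everywhere. Huot, Staton and V\'ak\'ar \cite{HSV22} compute derivatives of a fixed higher order by Taylor algebras. More recent work treats reverse mode for iteration \cite{LPV25} and for finite probability \cite{SLV26}. In all of these, differentiation is a transformation applied from outside the source language.

Abadi and Plotkin \cite{AP20} have a nestable derivative construct in a first-order language with recursion, implemented by tracing in the interpreter. Our evaluation on germs is a variant of the symbolic execution used there and in \cite{MP21}. Sherman, Michel and Carbin \cite{SMC21} give a presheaf semantics for a simply typed language with first-class derivatives. Neither work interprets the derivative operator by a macro into a pure language.

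Perturbation confusion, and its repair by tagged nested dual numbers, are analysed by Siskind and Pearlmutter \cite{SP05,SP08}. Our towers are their tagged numbers, with levels as tags and with vector tangents. Manzyuk et al.\ \cite{MPRRS19} survey the static approaches, which reject some programs or require annotations. They also find a further confusion for function-valued results. At each fixed type, their repair by $\eta$-expansion is an $\Ld$-program, so Theorem~\ref{thm:main} applies to it. They mention calling a function twice, but in order to discover its return type.

Choosing a bound name after applying a function to a placeholder is described by Axelsson and Claessen \cite{AC13}, who use laziness to avoid the repeated call. There the result is a syntax tree. Here the function computes and branches on its argument, and may branch on other derivatives. To our knowledge, the use of a trial call for nested AD, its correctness in the presence of collisions, and the lower bound are new.

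Our notion of macro is close to Felleisen's macro-expressibility \cite{F91}. Other separations between pure and effectful programs are due to Pippenger \cite{P97} and to Hillerstr\"om, Lindley and Longley \cite{HLL20}. Like Theorem~\ref{thm:two}, the latter analyses how a pure program can query an opaque functional argument.

\end{document}
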